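# How Finely Must Grades Be Recorded to Debias Evaluations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Students with better grades tend to rate their courses more highly. Wang, Stelmakh, Wei and Shah model this effect as a bias that obeys a partial ordering read off the grades. We ask how much accuracy a finer ordering can buy. Consider their Gaussian model with $d\ge2$ courses, $n$ students per course, bias level $\sigma$ and noise level $\eta$. We show that if the ordering has no chain longer than $r$, then the minimax squared error for the course qualities, up to a common shift, is at least a universal constant times

$$\frac{\eta^2}{n}+\frac{\eta\sigma}{nr}+\frac{\sigma^2}{n^2r^2}.$$

We attain this rate when the ordering records $r$ levels of comparable size that subdivide two or more letter grades. The upper bound assumes that each course has a constant fraction of its students in each letter grade, that ranks within a letter grade are random, and that $n$ exceeds a constant. It has no logarithmic factors and allows any number of courses. The estimator is order-constrained least squares on a balanced subsample, with no tuning parameter.

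## 1 Introduction

A university that corrects teaching evaluations for grading leniency must first decide what to record about each student. It may keep pass or fail, a letter grade, or a numerical score. A conference that corrects authors' ratings of reviews faces the same choice between the final decision and the underlying scores.

Wang et al. [1] give a framework for such corrections. A rating is the sum of a course quality, a bias and noise, and the recorded outcomes impose a partial ordering on the biases. Their theory takes this ordering as given. In a semi-synthetic experiment, they observe that the error falls as the grades become finer. This raises a question that consistency results cannot answer: *how accurate can debiasing be with $r$ grade levels, and when do more levels stop helping?*

The key observation is that the most useful constraints compare students whose biases are almost equal. If two such students lie on opposite sides of a grade boundary, then a small error in the relative quality of their courses already contradicts the ordering. More boundaries create more of these near-ties. We bound their supply for every partial ordering, and show that least squares exploits them without being told where they are.

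### 1.1 Our contributions

Write $\Psi_r$ for the rate in the abstract. We first prove a lower bound of order $\Psi_r$ for every partial ordering whose chains have at most $r$ elements (Section 4.1).

We then prove a matching finite-sample upper bound for *refined gradings* (Section 4.2). These subdivide letter grades that every course uses, and they allow courses to differ in leniency (Definition 1). For refined gradings with $n$ above a constant, there are three consequences.

- To match, within a constant, the error $\eta^2/n$ of an oracle that knows every bias, order $\sigma/\eta$ levels are necessary and sufficient.
- With no noise and a complete ranking of the students, the optimal squared error up to a common shift has order $\sigma^2/(n^4d^2)$. It tends to zero with bounded class sizes as courses are added.
- The unregularized estimator of [1] is itself rate-optimal when $r\ge\sqrt n$. With fewer levels it can be suboptimal, and even inconsistent. We determine its risk up to constants for two letter grades and $\eta\ge\sigma/r$ (Section 4.3).

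### 1.2 Related work

The model and the least-squares program come from [1]. That paper proves consistency without noise, and analyzes cross-validation when either the bias or the noise vanishes. Its authors leave sharp rates, and the case where both are present, to future work. We know of no earlier result quantifying the dependence on the resolution of the ordering. Kitch and Shah [2] recently studied regularized isotonic regression for evaluation data, with the different goal of learning a preference function.

In terms of the model, the closest literature concerns partially linear isotonic regression [3, 4]. It gives root-$n$ asymptotics for a fixed number of coefficients and a fixed noise distribution. Our bounds are uniform in the number of coefficients and the noise level. Cochran [5] asked how many strata are needed to remove confounding by comparing stratum averages. Our faster rates come from the students at the edges of the strata.

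The two nonstandard terms of $\Psi_r$ have one-parameter precedents. Amiri and Dachian [6] locate a change of width $\delta$ in a Poisson intensity at rates $\sqrt{\delta/n}$ and $1/n$. Gupta et al. [7] analyze location estimation through the Fisher information of a smoothed density. Here the edges are unknown, the biases are dependent, and all the course qualities must be estimated together.

In terms of technique, the lower bound combines the FKG inequality [8] with an inequality for linear extensions [9]. The latter has been applied to order polytopes in a similar way in work on balancing pairs; see [10, Section 2]. The upper bound adapts the contraction property of nonlinear Dirichlet forms [11] and the level-set argument for concentration on expanders [12].

## 2 Problem formulation

We use the notation of the full version of [1]. There are $d\ge2$ courses with $n$ students each, and $N=nd$. Student $j$ of course $i$ gives the rating

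$$y_{ij}=x_i^*+b_{ij}+z_{ij}.$$

Given a partial ordering $\mathcal O$ of the students, we make the distributional assumptions of [1].

**(A1) Noise.** The $z_{ij}$ are i.i.d. $\mathcal N(0,\eta^2)$ with $\eta\ge0$, independent of the biases.

**(A2) Bias.** The $b_{ij}$ are i.i.d. $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, conditioned to obey $\mathcal O$. Equivalently, a sorted Gaussian sample is assigned to the students along a uniformly random linear extension of $\mathcal O$.

The *height* of $\mathcal O$ is the number of elements in its longest chain. A *group ordering* divides the students into successive groups, such as letter grades, and compares only students from different groups. Under (A2), each group has a hidden random ranking. We study the effect of revealing part of it.

**Definition 1 (Refined grading).** Fix $\kappa\in(0,1/2]$. Take a group ordering with $q\ge2$ groups, in which each course $i$ has $n_{ia}\ge\kappa n$ students in each group $a$. Draw the biases by (A2) and rank the students by bias. Cut the ranks into $r$ predetermined intervals, called *levels*. Each level lies within one group and has size between $\kappa N/r$ and $N/(\kappa r)$. In a *$(\kappa,r)$-refined grading*, the estimator observes every student's level.

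The case $r=q$ records only the letter grades, and $r=N$ records the complete ranking. The counts $n_{ia}$ describe the leniency of each course. Conditionally on the observed levels, the biases satisfy (A2) for the ordering by levels, which has height $r$.

**Goal.** We estimate the qualities relative to one another, with loss

$$\mathcal L(\widehat x,x^*)=\min_{t\in\mathbb R}\frac1d\|\widehat x-x^*-t\mathbf 1\|^2 .$$

Corollary 4 also treats the uncentered loss of [1]. Throughout,

$$\tau=\frac{\sigma}{nr},\qquad \Psi_r=\frac{\eta^2}{n}+\eta\tau+\tau^2 .$$

## 3 Proposed estimator

Given a refined grading, fix integers $m_{ia}\in[\kappa n,n_{ia}]$. Retain $m_{ia}$ uniformly random students from course $i$ and group $a$. Let $\widehat x$ be any solution of

$$\min_{x\in\mathbb R^d}\ \min_{\beta\text{ obeys the levels}}\ \sum_{(i,j)\text{ retained}}(y_{ij}-x_i-\beta_{ij})^2. \tag{1}$$

This is a convex quadratic program, and it uses neither $\sigma$ nor $\eta$. Two choices of the counts matter.

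- **Full sample:** $m_{ia}=n_{ia}$. This gives the estimator $\widehat x^{(0)}$ of [1], with regularization parameter zero.
- **Balanced sample:** $m_{ia}=\min_{i'}n_{i'a}$. We denote the result by $\widehat x_{\rm bal}$.

With $M_a=\sum_i m_{ia}$, define the imbalance $\Gamma\ge0$ by

$$\Gamma^2=\frac1d\sum_{i,a}\Big(\frac{d\,m_{ia}}{M_a}-1\Big)^2 .$$

It is bounded in terms of $\kappa$, and it vanishes for the balanced sample.

## 4 Theoretical guarantees

All proofs are in the appendices.

### 4.1 A limit for every partial ordering

**Theorem 2.** *There is a universal $c>0$ such that, under (A1) and (A2), every partial ordering of height at most $r$ satisfies*

$$\inf_{\widehat x}\sup_{x^*}\mathbb E\,\mathcal L(\widehat x,x^*)\ge c\,\Psi_r .$$

*The estimator may know $\sigma$ and $\eta$. The same bound holds for every $(\kappa,r)$-refined grading.*

The theorem covers unequal grade bands, trees, and orderings by several outcomes at once.

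### 4.2 Least squares attains the limit

**Theorem 3.** *There are constants $C$ and $n_0$, depending only on $\kappa$, such that the following holds. For every $(\kappa,r)$-refined grading with $n\ge n_0$, and all $d\ge2$, $\sigma>0$, $\eta\ge0$ and $x^*$, the estimator (1) satisfies*

$$\mathbb E\,\mathcal L(\widehat x,x^*)\le C\Big(\Psi_r+\frac{\Gamma^2\eta^2}{r^2}\Big).$$

**Corollary 4.**

*(a) In the setting of Theorem 3, the minimax risk has order $\Psi_r$, with constants depending only on $\kappa$. It is attained by $\widehat x_{\rm bal}$, and by $\widehat x^{(0)}$ if $r\ge\sqrt n$.*

*(b) In the same setting, the minimax risk for the loss $\frac1d\|\widehat x-x^*\|^2$ has order $\Psi_r+(\sigma^2+\eta^2)/(nd)$.*

*(c) Let $n$ exceed a universal constant and let $2\le r\le N$. Among all partial orderings of height at most $r$, the smallest minimax risk for $\mathcal L$ is within universal constant factors of $\Psi_r$.*

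The rate has three regimes.

| Noise level | Order of the risk |
|---|---|
| $\eta\ge\sigma/r$ | $\eta^2/n$ |
| $\sigma/(nr)\le\eta\le\sigma/r$ | $\eta\sigma/(nr)$ |
| $\eta\le\sigma/(nr)$ | $\sigma^2/(nr)^2$ |

For intuition, a typical level has width of order $\sigma/r$. In the first regime this width is below the noise, so all $n$ students of a course are useful. In the second, the useful students are the roughly $\eta/\tau$ who lie within $\eta$ of a boundary. In the third, the error is set by the student closest to a boundary, at distance about $\tau$.

### 4.3 When balancing is needed

The imbalance term in Theorem 3 cannot be removed.

**Proposition 5.** *In the setting of Theorem 3, suppose that $q=2$ and $\eta\ge\sigma/r$. Then the risk of $\widehat x^{(0)}$ has order $\eta^2/n+\Gamma^2\eta^2/r^2$, with constants depending only on $\kappa$.*

In this setting, if $\Gamma$ is bounded away from zero, the full-sample estimator needs order $\sqrt n$ levels to be optimal. It is inconsistent for fixed $r$, whereas the balanced estimator has risk of order $\eta^2/n$.

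## 5 Discussion

The height of an ordering limits how well any method can remove outcome-induced bias. Under refined gradings, least squares reaches this limit once the courses are balanced. In that setting, regularization and cross-validation can therefore improve the worst-case risk by at most a constant factor.

The upper bound relies on every course using every letter grade, and on leniency having no further effect within a letter grade. We have not optimized its constants, and discarding ratings may be wasteful in small classes. It remains open to determine the risk for each individual partial ordering, since a tall ordering need not be informative.

## Appendix A. Proof of Theorem 2

Index the students by $k$, and let $\operatorname{ext}$ count linear extensions. We use two published facts.

- For every antichain $Q$ of $\mathcal O$, we have $\sum_{k\in Q}\operatorname{ext}(\mathcal O-k)\le\operatorname{ext}(\mathcal O)$ [9].
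- If a density satisfies $f(u\vee v)f(u\wedge v)\ge f(u)f(v)$, then square-integrable increasing functions are nonnegatively correlated under it [8].

Let $V_i$ be the total variation distance between the laws of the ratings at $x^*$ and at $x^*$ with coordinate $i$ increased by $\epsilon$. It does not depend on $x^*$.

**Step 1: Conditional densities.** Given the other biases, $b_k$ is a Gaussian restricted to an interval. Let $p_k$ be the Gaussian mass of that interval. The conditional density $f_k$ is unimodal, and $\max f_k\le1/(\sigma p_k)$.

Let $\Phi$ be the standard normal distribution function. The vector $(\Phi(b_k/\sigma))_k$ is uniform on the order polytope of $\mathcal O$, whose volume is $\operatorname{ext}(\mathcal O)/N!$. Deleting coordinate $k$ projects this polytope onto that of $\mathcal O-k$, with fibers of length $p_k$. Hence

$$\mathbb E[1/p_k]=N\operatorname{ext}(\mathcal O-k)/\operatorname{ext}(\mathcal O).$$

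An ordering of height at most $r$ splits into at most $r$ antichains. Thus the quantities $J_i=\sum_{k\text{ in course }i}\mathbb E\max f_k$ satisfy

$$\sum_iJ_i\le Nr/\sigma=d/\tau. \tag{2}$$

Shifting a unimodal density $f$ by $\epsilon$ changes it by at most $\epsilon\max f$ in total variation. Shifting the students of course $i$ one at a time gives

$$V_i\le\epsilon J_i. \tag{3}$$

**Step 2: Smoothing one coordinate.** Suppose $\eta>0$, and let $\phi_\eta$ be the noise density. The functional $\mathcal I(f)=\int (f')^2/f$ is convex, positively homogeneous and translation invariant. In particular, $\mathcal I(f*g)\le\mathcal I(f)\int g$ for nonnegative $f,g$.

For a bounded interval $Q$, put $\chi=\min\{1,\operatorname{dist}(\cdot,Q^c)/\eta\}^2$. Then $\mathcal I(\chi)\le8/\eta$ and $\int(\mathbf 1_Q-\chi)\le2\eta$. Since $\mathcal I(\phi_\eta)=\eta^{-2}$, we get $\mathcal I(\mathbf 1_Q*\phi_\eta)\le10/\eta$. Integrating over the superlevel sets of $f_k$ yields

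$$\mathcal I(f_k*\phi_\eta)\le\min\{\eta^{-2},\,10\max f_k/\eta\}. \tag{4}$$

**Step 3: Combining coordinates.** Let $g$ be the density of $b+z$, and let $I=-\mathbb E\nabla^2\log g$ be its Fisher information matrix. For $k\ne l$,

$$\partial_k\partial_l\log g=\eta^{-4}\operatorname{Cov}(b_k,b_l\mid b+z).$$

The posterior of $b$ is a product density restricted to the order cone. This cone is closed under coordinatewise maxima and minima, so the covariance is nonnegative by [8]. Therefore $I_{kl}\le0$.

Convexity gives $I_{kk}\le\mathbb E\,\mathcal I(f_k*\phi_\eta)$. If $v$ is the indicator of the students of course $i$, then Cauchy–Schwarz and (4) give

$$V_i\le\frac\epsilon2\int|v^\top\nabla g|\le\frac\epsilon2\sqrt{v^\top Iv}\le\epsilon\min\Big\{\frac{\sqrt n}{\eta},\sqrt{\frac{10J_i}{\eta}}\Big\}. \tag{5}$$

**Step 4: Assouad's argument.** By (2), (3) and (5), we can take $\epsilon=c'\sqrt{\Psi_r}$, with $c'$ universal, so that $\sum_iV_i\le d/6$. When $\eta=0$, only (2) and (3) are needed.

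Set the odd coordinates of $x^*$ to zero, and draw the even ones independently and uniformly from $\{0,\epsilon\}$. We have

$$\mathcal L\ge\frac1{2d}\sum_{i\le d/2}(\widehat x_{2i}-\widehat x_{2i-1}-x^*_{2i})^2.$$

The $i$th summand has expectation at least $\epsilon^2(1-V_{2i})/4$. Since $\lfloor d/2\rfloor\ge d/3$, the Bayes risk is at least $\epsilon^2/48$.

This prior does not depend on the ordering. Conditioning on the observed levels therefore proves the claim for refined gradings. ∎

## Appendix B. Proof of Theorem 3

We reduce the error to two quantities: the residuals of an isotonic fit at the true qualities, and the gaps in that fit between different sets of courses. We then bound each one.

### B.1 Notation and preliminaries

Positive constants $c,C$, and those implicit in $\lesssim$, depend only on $\kappa$. We take $n_0$ sufficiently large. Set

$$h=N/r,\qquad \mu=\min\{n,\max\{1,\eta/\tau\}\}.$$

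Then $\tau^2+\eta^2/\mu\le2\Psi_r$.

Index the students by rank, so that $b_1<\dots<b_N$. Let $G_a$ and $L_\ell$ be the ranks in group $a$ and level $\ell$. For $\ell<r$, call $k_\ell=\max L_\ell$ a *boundary*. Write $k\prec l$ if $k$ is in a lower level than $l$.

Let $\Omega$ be the set of retained ranks, and let $i(k)$ be the course of rank $k$. The objects $b,z,\Omega$ are independent, and the sets $\Omega\cap G_a$ are independent uniform subsets of sizes $M_a$. Given $(b,z,\Omega)$, the course labels on these sets are independent uniform arrangements with counts $m_{ia}$.

Let $K\subset\mathbb R^\Omega$ be the cone of vectors obeying $\prec$, and let $\Pi_K$ be the projection onto it. Define $(Ax)_k=x_{i(k)}$ and

$$w=(b+z)_\Omega,\qquad\theta=\Pi_Kw,\qquad\rho=w-\theta,\qquad T=A^\top\rho .$$

The vectors $\theta$ and $\rho$ do not depend on the course labels. Since $0$ and $b_\Omega$ belong to $K$,

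$$\|\theta\|\le\|w\|,\qquad\|\rho\|\le\|z\|,\qquad\langle\rho,\beta-\theta\rangle\le0\quad(\beta\in K). \tag{6}$$

Write $\rho(U)=\sum_{k\in U\cap\Omega}\rho_k$. By (6), $\rho(U)\le0$ whenever $\theta+\epsilon\mathbf 1_U\in K$ for small $\epsilon>0$. This includes every upper set $U$. Perturbing in both directions shows that $\rho$ sums to zero on each set $\{\theta=t\}$.

We represent $b_k=\sigma\Phi^{-1}(P_k/P_{N+1})$, where $P_1<P_2<\cdots$ is a unit-rate Poisson process. Call a rank *central* if it lies in $[\kappa N/4,(1-\kappa/4)N]$. Let $\mathcal E$ be the event that $N/2\le P_{N+1}\le2N$ and that $P_k/P_{N+1}\in[\kappa/8,1-\kappa/8]$ for all central $k$. Chernoff bounds give $\mathbb P(\mathcal E^c)\le Ce^{-cN}$. On $\mathcal E$, for $k<l$,

$$b_l-b_k\ge\frac{\sigma(P_l-P_k)}{2N},\qquad\text{and}\qquad b_l-b_k\le\frac{C\sigma(P_l-P_k)}{N}\ \text{ if $k,l$ are central.} \tag{7}$$

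### B.2 A deterministic error bound

The error $\delta=\widehat x-x^*$ minimizes $F(x)=\min_{\beta\in K}\|w-Ax-\beta\|^2$.

**Lemma 6.** *If $\varphi:\mathbb R\to\mathbb R$ is nondecreasing and $1$-Lipschitz, then $F(\varphi(\delta))\le F(0)$, where $\varphi$ acts coordinatewise.*

*Proof.* Let $\beta$ attain $F(\delta)$, and put $\xi=\theta-\beta$. Define $\beta'=\theta-\varphi(\xi)$ and $\beta''=\beta+\varphi(\xi)$. For $k\prec l$, both $\beta'_l-\beta'_k$ and $\beta''_l-\beta''_k$ are convex combinations of $\theta_l-\theta_k$ and $\beta_l-\beta_k$. So $\beta',\beta''\in K$.

Put $v=\xi-A\delta$. At rank $k$, the residuals of $(\varphi(\delta),\beta')$ and $(\delta-\varphi(\delta),\beta'')$ are $\rho_k+\gamma_kv_k$ and $\rho_k+(1-\gamma_k)v_k$ for some $\gamma_k\in[0,1]$. Their squares sum to at most $\rho_k^2+(\rho_k+v_k)^2$. Hence

$$F(\varphi(\delta))+F(\delta-\varphi(\delta))\le F(0)+F(\delta).$$

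The claim follows because $\delta$ minimizes $F$. ∎

A *matching* is a set of disjoint pairs $k\prec l$ in $\Omega$. The *gap* of such a pair is $\theta_l-\theta_k$.

Let $s$ range over the values $1,2,4,\dots$ that are at most $d/2$. An *$s$-cut* consists of sets of courses $S\subseteq S'$ with $|S|=s$ and $|S'|\le\min\{2s,d/2\}$. There are at most $e^{2su_s}$ such cuts, where $u_s=\log(ed/s)$. A pair $k\prec l$ *crosses* the cut if $i(k)\notin S'$ and $i(l)\in S$.

Fix a sufficiently small constant $c_0\le\kappa$. Let $t_s$ be the least $t\ge0$ such that every $s$-cut has a matching of at least $c_0\mu s$ crossing pairs with gaps at most $t$. Matching top-group students of $S$ to bottom-group students outside $S'$ shows that

$$t_s\le2\|w\|. \tag{8}$$

**Lemma 7.** *Sort the errors as $\delta_{(1)}\ge\dots\ge\delta_{(d)}$, and let $d'=\lfloor d/2\rfloor+1$. Then*

$$\frac1d\sum_i(\delta_i-\delta_{(d')})_+^2\lesssim\frac{\|T\|^2}{d\mu^2}+\sum_s\frac sd\,t_s^2 .$$

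*Proof.* Put $s^+=\min\{2s,d'\}$ and $\Delta_s=\delta_{(s)}-\delta_{(s^+)}$. Let $S$ and $S'$ contain the first $s$ and $s^+-1$ courses in this order. The vector $\psi=\min\{(\delta-\delta_{(s^+)})_+,\Delta_s\}$ equals $\Delta_s$ on $S$ and vanishes outside $S'$.

Let $\beta$ attain $F(\psi)$, and set $v=\theta-\beta-A\psi$. Lemma 6 gives $\|\rho+v\|^2\le\|\rho\|^2$. By (6),

$$\|v\|^2\le2\langle T,\psi\rangle\le4s\Delta_s\overline T_s,$$

where $\overline T_s$ is the average of the $s$ largest values of $|T_i|$.

A crossing pair with gap at most $t_s$ has $v_k-v_l\ge\Delta_s-t_s$. So $\|v\|^2\ge\frac12c_0\mu s(\Delta_s-t_s)_+^2$. Together these bounds give

$$\Delta_s\lesssim t_s+\overline T_s/\mu.$$

By telescoping and Young's convolution inequality,

$$\sum_i(\delta_i-\delta_{(d')})_+^2\le\sum_ss\Big(\sum_{s'\ge s}\Delta_{s'}\Big)^2\lesssim\sum_ss\Delta_s^2.$$

Finally, Hardy's inequality gives $\sum_ss\overline T_s^2\le2\sum_{j=1}^d\overline T_j^2\le8\|T\|^2$. ∎

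### B.3 The residuals

**Lemma 8.**

*(a) We have $\mathbb E\|\rho\|^2\lesssim d\mu\eta^2$. For $\mu\le u\le n$, we also have $\mathbb P(\|\rho\|^2>Cdu\eta^2)\le Ce^{-cdu}$.*

*(b) We have $\mathbb E\|T\|^2/(d\mu^2)\lesssim\eta^2/\mu+\Gamma^2\eta^2/r^2$.*

*Proof.* Assume $\eta>0$, since otherwise $\rho=0$.

(a) If $\mu=n$, use $\|\rho\|\le\|z\|$ and a chi-square tail bound. Suppose $\mu<n$, so that $\eta/\tau\le\mu$.

Let $\zeta_\ell=(b_{k_\ell}+b_{k_\ell+1})/2$, with $\zeta_0=-\infty$ and $\zeta_r=\infty$. Clipping $w$ to $[\zeta_{\ell-1},\zeta_\ell]$ on level $\ell$ gives an element of $K$. So $\|\rho\|^2$ is at most the sum of the squared overshoots above and below these intervals. The two sums are treated in the same way.

On $\mathcal E$, the upper overshoot at $k\in L_\ell$ is at most $(z_k-\sigma g_k/(4N))_+$, where $g_k=P_{k_\ell+1}-P_k$. Different levels use disjoint Poisson spacings. The $g_k$ are therefore the initial points of $r-1$ independent unit-rate processes, and can be embedded in a Poisson process of rate $r$ with independent $\mathcal N(0,\eta^2)$ marks.

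Let $X$ be the sum of $(z-\sigma g/(4N))_+^2$ over this marked process. Campbell's formula gives

$$\log\mathbb Ee^{X/(4\eta^2)}\le\frac{4Nr}{\sigma}\,\mathbb E\big[z_+e^{z^2/(4\eta^2)}\big]\lesssim\frac{d\eta}{\tau}\le d\mu .$$

This proves both bounds on $\mathcal E$. On $\mathcal E^c$, use $\|\rho\|\le\|z\|$ and the independence of $z$ and $\mathcal E$.

(b) Let $j$ be a boundary between groups, and put $R=\rho([1,j])\ge0$. We first show that

$$\mathbb ER^2\lesssim\eta^2\big(d\mu+(d\mu/r)^2\big). \tag{9}$$

Let $t$ be the largest value of $\theta$ at ranks up to $j$. Split $\{\theta=t\}$ into the part $U^-$ at ranks up to $j$ and the remainder $U^+$. Then $R=\rho(U^-)=-\rho(U^+)$. According as $t\ge b_j$ or $t<b_j$, we obtain

$$R\le\sum_{k\in U^-}(z_k-|b_k-b_j|)\qquad\text{or}\qquad R\le\sum_{k\in U^+}(-z_k-|b_k-b_j|). \tag{10}$$

If $\mu<n$, bound both sums by $\sum_k(|z_k|-|b_k-b_j|)_+$. The distances $|P_k-P_j|$ for $k\ne j$ embed in a Poisson process of rate two. We apply (7) and Campbell's formula on $\mathcal E$, and use $R\le\|z\|_1$ on $\mathcal E^c$. This gives $\mathbb ER^2\lesssim\eta^2(1+N\eta/\sigma)^2$. Since $N\eta/\sigma\le d\mu/r$, (9) follows.

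If $\mu=n$, note that each of $U^\pm$ consists of part of one level and all retained ranks between that level and the boundary. Hence (10) gives

$$R\le\max_Q\Big|\sum_{k\in Q\cap\Omega}z_k\Big|+\max_\ell\sum_{k\in L_\ell}|z_k|,$$

where $Q$ ranges over intervals ending at $j$ or starting at $j+1$. The first term has second moment $O(N\eta^2)$ by Doob's inequality. The sums in the second term have means $O(h\eta)$ and total variance at most $N\eta^2$. This proves (9).

Now condition on $(b,z,\Omega)$. Each $T_i$ is a sum of samples drawn without replacement from the groups. Thus the conditional variances of the $T_i$ sum to at most $\|\rho\|^2$. Since $\sum_a\rho(G_a)=0$, the conditional mean of $T_i$ is $\sum_a(m_{ia}/M_a-1/d)\rho(G_a)$. By Cauchy–Schwarz,

$$\mathbb E\|T\|^2\le\mathbb E\|\rho\|^2+\frac{\Gamma^2}{d}\sum_a\mathbb E\rho(G_a)^2.$$

Apply (a) and (9), using $q\le1/\kappa$ and $\Gamma\lesssim1$. ∎

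### B.4 The supply of near-ties

**Lemma 9.**

*(a) Let $\mu\le u\le n$. With probability at least $1-Ce^{-cu}$, there is a matching of at least $cdu$ pairs with gaps at most $C(\eta+\tau u)$.*

*(b) If $\mu>1$, then with probability at least $1-Ce^{-c\mu}$ there is a matching of at least $cd\mu$ pairs with gap zero.*

*Proof.* We first find, with probability at least $1-Ce^{-cdu}$, at least $cdu$ disjoint pairs $k\prec l$ satisfying

$$b_l-b_k\le C\tau u. \tag{11}$$

The interval $[\kappa N/2,(1-\kappa/2)N]$ contains a group boundary, and it contains at least $\lfloor\kappa r/2\rfloor$ boundaries. Keeping every other one gives a set $\mathcal J$ of at least $cr$ boundaries. Put $g=du/r\le h$ and $j=\lfloor\kappa g/4\rfloor$.

If $j\ge1$, pair the $j$ ranks on one side of each boundary in $\mathcal J$ with the $j$ ranks on the other side. The Poisson lengths of these windows sum to at most $4j|\mathcal J|$, except with probability $e^{-cj|\mathcal J|}$. At least half of the windows then have length at most $8j\le g$. Moreover $j|\mathcal J|\ge cdu$.

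If $j=0$, then $g<4/\kappa$. The spacings across the boundaries in $\mathcal J$ are independently at most $g$ with probability at least $cg$, and a Chernoff bound applies. In both cases all ranks used are central, so (7) gives (11).

Keep between $cdu$ and $\kappa N/4$ of these pairs, and reveal one rank at a time whether it is retained. Each conditional probability of retention is at least $\kappa/2$. The noise is independent of these choices.

(a) By a Chernoff bound, except with probability $e^{-cdu}$, at least $cdu$ pairs are retained and have $z_k\ge z_l$. Their gaps are at most $C\tau u+|\rho_k|+|\rho_l|$. When the bound of Lemma 8(a) holds, at least half of them have $|\rho_k|+|\rho_l|\le C\eta$.

(b) Take $u=\mu$, so that $\tau u\le\eta$. With $C$ as in (11), the event $z_k-z_l\ge(C+1)\eta$ has constant probability. The same argument gives at least $cd\mu$ retained pairs with $\rho_k-\rho_l\ge w_k-w_l\ge\eta$. Thus, with the stated probability,

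$$\|\rho\|_1\ge cd\mu\eta\qquad\text{and}\qquad\|\rho\|^2\le Cd\mu\eta^2 .$$

Let $V$ be the vertex set of a maximal matching with zero gaps. Put $Q=\{k\notin V:\rho_k>0\}$. Let $U$ consist of $Q$ and all $l$ such that $k\prec l$ and $\theta_k=\theta_l$ for some $k\in Q$. Then $\theta+\epsilon\mathbf 1_U\in K$ for small $\epsilon$, so $\rho(U)\le0$. Maximality gives $U\setminus Q\subseteq V$, and hence $\rho(Q)\le\sum_{k\in V}(\rho_k)_-$. Therefore

$$\tfrac12\|\rho\|_1=\sum_k(\rho_k)_+\le\sum_{k\in V}|\rho_k|\le\sqrt{|V|}\,\|\rho\|.$$

It follows that $|V|\ge cd\mu$. ∎

### B.5 Near-ties across every cut

**Lemma 10.** *Condition on $(b,z,\Omega)$, and fix an $s$-cut and a matching of $m$ pairs. With probability at least $1-2e^{-cms/d}$, at least $cms/d$ of the pairs cross the cut.*

*Proof.* After discarding pairs and adjusting $c$, assume $m\le\kappa^2N/16$. Reveal the labels pair by pair, with the lower rank first.

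Each revealed label lies in $S$ with conditional probability at most $2s/(\kappa d)$. So, except with probability $e^{-cns}$, at most $\kappa ns/2$ labels from $S$ are revealed.

Until that count is exceeded, each lower rank lies outside $S'$ with conditional probability at least $\kappa/4$. Its partner then lies in $S$ with conditional probability at least $\kappa s/(2d)$. Couple with a binomial variable with parameters $m$ and $\kappa^2s/(8d)$, and use $ns\ge ms/d$. ∎

The next lemma handles very small sets of courses. It is what allows $d$ to be arbitrarily large compared with $n$.

**Lemma 11.** *We have $(\mathbb Et_s^4)^{1/2}\lesssim(d/s)^{1/4}(\eta+\tau n)^2$.*

*Proof.* Condition on $(b,z,\Omega)$. Put $\omega=\|w\|/\sqrt N$, $H=\lfloor h/\kappa\rfloor$ and $D=\lceil1/\kappa\rceil$.

*A graph with small gaps.* List $\Omega$ by level, and by $\theta$ within each level. We assign a partner $\pi(l)\prec l$ to each retained rank $l$ of the top group. If $H\le M_1$, take the element $H$ places earlier in the list. Otherwise take any map into the retained bottom group with at most $D$ preimages per element. The graph with edges $(\pi(l),l)$ has maximum degree at most $D$.

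For $\alpha\in(0,1]$, all but $\alpha N$ edges have gap at most

$$C\alpha^{-3/2}\omega/r. \tag{12}$$

To see this, put $W=\omega\sqrt{2D/\alpha}$. By (6), at most $\alpha N/2$ edges touch a rank with $|\theta_k|>W$. The other gaps sum to at most $2WH/\kappa$. In the first case this follows by telescoping $\theta$ clipped to $[-W,W]$, and in the second from $N<H/\kappa$. Markov's inequality gives (12). Call $l$ *exceptional* if the gap of its edge exceeds (12).

*Small cuts.* Suppose $s/d\le\epsilon_0$, for a small constant $\epsilon_0$, and take $\alpha=(s/d)^{1/12}$. Fix an $s$-cut. Let $p\ge\kappa ns$ be the number of retained top-group students of $S$. Place the retained students of $S'$ at their random ranks one at a time, with these $p$ students last.

Call one of the last $p$ placements *bad* if its rank is exceptional or is adjacent in the graph to an occupied rank. The conditional probability of this is at most

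$$\frac{\alpha N+2Dns}{\kappa N-2ns}\le C(s/d)^{1/12}.$$

For small enough $\epsilon_0$, the probability of more than $p/(2D)$ bad placements is therefore at most

$$2^p\big(C(s/d)^{1/12}\big)^{p/(2D)}\le e^{-cnsu_s}.$$

Otherwise, at least $p/2$ of the edges $(\pi(l),l)$ of these students touch no bad placement. Each such edge satisfies (12). It also crosses the cut, because if both ends belonged to $S'$ then the later placement would be bad. These edges contain a matching of size at least $p/(4D)\ge cns$.

*Large cuts.* If $s/d>\epsilon_0$, take $\alpha=\kappa/2$. The edges satisfying (12) contain a matching of size at least $\kappa N/(4D)$. Here $u_s$ is bounded, so Lemma 10 gives at least $cns$ crossing pairs except with probability $2e^{-cnsu_s}$.

*Conclusion.* Take a union bound over the $s$-cuts, using $\mu\le n$ and $su_s\ge\log(ed)$. For $n\ge n_0$, we obtain $t_s\le C(d/s)^{1/8}\omega/r$ except with probability $2(ed)^{-cn}\le CN^{-6}$. On the remaining event, (8) gives $t_s\le2\sqrt N\omega$. Since $r\le N$,

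$$\mathbb E[t_s^4\mid b,z,\Omega]\lesssim(d/s)^{1/2}\omega^4/r^4 .$$

Finally, $\mathbb E\omega^4\lesssim(\sigma+\eta)^4$ and $(\sigma+\eta)/r\le\tau n+\eta$. ∎

**Lemma 12.** *We have $\mathbb Et_s^2\lesssim(d/s)^{1/2}\Psi_r$.*

*Proof.* Put $u_0=\max\{\mu,C_1u_s\}$, with $C_1>1$ a large constant. Lemmas 9(a) and 10, with a union bound over cuts, give

$$\mathbb P\big(t_s>C(\eta+\tau u)\big)\le Ce^{-cu}\qquad(u_0\le u\le n). \tag{13}$$

If $u_0=\mu$, Lemma 9(b) gives in the same way

$$\mathbb P(t_s>0)\le Ce^{-c\mu}. \tag{14}$$

If instead $u_0>\mu$, then

$$(\eta+\tau u_0)^2\le2u_0^2(\eta^2/\mu+\tau^2)\lesssim(d/s)^{1/4}\Psi_r. \tag{15}$$

When $u_0>n$, the claim follows from Lemma 11 and (15). Suppose $u_0\le n$. By Cauchy–Schwarz, Lemma 11 and (13), the event $t_s>C(\eta+\tau n)$ contributes at most

$$C(d/s)^{1/4}(\eta+\tau n)^2e^{-cn}\lesssim(d/s)^{1/4}\Psi_r$$

to $\mathbb Et_s^2$. Integrating (13), the complementary event contributes at most

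$$C(\eta+\tau u_0)^2\big(\mathbb P(t_s>0)+e^{-cu_0}\big).$$

If $u_0>\mu$, apply (15). If $u_0=\mu$, then (14) bounds this by $C(\eta+\tau\mu)^2e^{-c\mu}\lesssim\Psi_r$. ∎

### B.6 Completing the proof

The sum of $(s/d)^{1/2}$ over dyadic $s\le d/2$ is bounded. Lemmas 7, 8(b) and 12 therefore give

$$\mathbb E\,\frac1d\sum_i(\delta_i-\delta_{(d')})_+^2\lesssim\Psi_r+\Gamma^2\eta^2/r^2.$$

Negating the ratings and reversing the ordering produces another $(\kappa,r)$-refined grading with the same imbalance. So the same bound holds with summands $(\delta_{(\lceil d/2\rceil)}-\delta_i)_+^2$. Since $\delta_{(\lceil d/2\rceil)}\ge\delta_{(d')}$, the two bounds together control $\frac1d\sum_i(\delta_i-\delta_{(d')})^2$, which is at least $\mathcal L$. ∎

## Appendix C. Remaining proofs

### C.1 Proof of Corollary 4

(a) Combine Theorems 2 and 3. The imbalance term is zero for $\widehat x_{\rm bal}$, and it is $O(\eta^2/n)$ when $r\ge\sqrt n$.

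(b) Shift $\widehat x_{\rm bal}$ so that its average equals the average of all ratings. Its uncentered loss is then $\mathcal L$ plus the square of the average of $b+z$. That average is $\mathcal N(0,(\sigma^2+\eta^2)/N)$, which proves the upper bound.

The same average is independent of the centered vector $b+z$ and of the levels. The submodel $x^*=t\mathbf 1$ is therefore a Gaussian location problem with minimax risk $(\sigma^2+\eta^2)/N$. Together with Theorem 2, this proves the lower bound.

(c) The lower bound is Theorem 2. For the upper bound, give each course $\lfloor n/2\rfloor$ students in group 1 and the rest in group 2. Split group 1 as evenly as possible into $r_1=\min\{\lfloor r/2\rfloor,d\lfloor n/2\rfloor\}$ levels, and split group 2 likewise into $r-r_1$ levels. This is a $(1/4,r)$-refined grading with $\Gamma=0$.

Break ties in (1) in a translation-equivariant way, so that the risk does not depend on $x^*$. By Theorem 3, some realization of the levels then has conditional risk at most $C\Psi_r$. ∎

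### C.2 Proof of Proposition 5

Here $\Psi_r$ has order $\eta^2/n$. By Theorems 2 and 3, it remains to prove that $\mathbb E\mathcal L\ge c\,\Gamma^2\eta^2/r^2$. We use the notation of Appendix B with all students retained.

Center $\delta$, which leaves the fitted residual $\widehat\rho=(\mathrm{Id}-\Pi_K)(w-A\delta)$ unchanged. Optimality gives $A^\top\widehat\rho=0$. Since $\mathrm{Id}-\Pi_K$ is $1$-Lipschitz,

$$\|T\|=\|A^\top(\rho-\widehat\rho)\|\le n\|\delta\|.$$

Put $R=\rho(G_1)$, so that $\mathbb ET_i=(n_{i1}/M_1-n_{i2}/M_2)\,\mathbb ER$. The two numbers $n_{ia}/M_a-1/d$ have a nonpositive product, because their sum weighted by $M_a$ is zero. Hence

$$\mathbb E\mathcal L\ge\frac{\|\mathbb ET\|^2}{dn^2}\ge\frac{\Gamma^2(\mathbb ER)^2}{N^2}. \tag{16}$$

Let $L$ and $L'$ be the levels just below and just above the group boundary. The sets $G_2\cup\{k\in L:\rho_k>0\}$ and $G_2\setminus\{l\in L':\rho_l<0\}$ are upper sets. So $R\ge\sum_{k\in L}(\rho_k)_+$ and $R\ge\sum_{l\in L'}(\rho_l)_-$.

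Pair the last $j=\lceil\kappa h/4\rceil$ ranks of $L$ with the first $j$ ranks of $L'$. Summing over these pairs gives

$$2R\ge\sum(\rho_k-\rho_l)_+\ge\sum(w_k-w_l)_+ .$$

By (7) and Markov's inequality, with probability at least $1/2$ all these pairs have $b_l-b_k\le C\sigma/r\le C\eta$. The noise is independent of this event, so each summand has expectation at least $c\eta$. Thus $\mathbb ER\ge c\eta N/r$, and (16) completes the proof. ∎
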